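# Stochastic Adwords without Advice, in the I.I.D. and Random Order Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devanur, Sivan and Azar obtained a competitive ratio of $1-\delta(k)$ for adwords with i.i.d. queries. Here $k$ is the smallest budget to bid ratio and $\delta(k)\sim 1/\sqrt{2\pi k}$. Their algorithm must be told what each advertiser spends in an optimal solution of the expected linear program. We remove this advice. A deterministic algorithm that knows only the budgets, the largest possible bids and the number of queries has the same guarantee for every $k\ge1$. Against the expected LP this ratio is exactly optimal.

We then allow independent queries with different unknown distributions, arriving in uniformly random order. This includes the random permutation model. With the same information, we obtain $1-\delta(k)$ when each advertiser has a single nonzero bid or queries are divisible, and $1-(1+6/k)\delta(k)$ for arbitrary bids. This determines the best ratio against the expected LP in the general model up to $O(k^{-3/2})$.

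## 1. INTRODUCTION

In the adwords problem of Mehta et al. [2005], a search engine sells a stream of queries to advertisers with limited budgets. Each query comes with one bid per advertiser and must be sold on the spot. An advertiser pays the total of its winning bids, up to its budget. When queries are random, the achievable fraction of the optimal revenue tends to 1 as the budget to bid ratio $k$ grows. We ask how fast it does so if nothing is known about the distribution.

Devanur, Sivan and Azar [2012], henceforth DSA, studied i.i.d. queries. Let $k_i$ be the budget to bid ratio of advertiser $i$. Let $C_i$ be its spend in an optimal solution of the expected LP, which is called the *distribution instance*. Their main theorem gives expected revenue at least

$$\sum_i C_i\,(1-\delta(k_i)),\qquad\text{where}\quad \delta(k)=\frac{e^{-k}k^{\lfloor k\rfloor}}{\lfloor k\rfloor!}. \tag{1}$$

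Their algorithm takes the numbers $C_i$ as input. DSA singled out the removal of this input as their main open problem. They suggested that the algorithm which assumes all budgets are exhausted should work on every instance.

Two guarantees without advice are the relevant comparisons. Greedy achieves $1-1/e$ for i.i.d. queries [Devanur et al. 2019]. Kesselheim et al. [2014] achieve $1-O(1/\sqrt k)$ even for random permutations, which settles the order of the loss. Their proof, whose constants are not optimized, gives $1-45/\sqrt k$. This exceeds $1-1/e$ only when $k$ is about $15{,}000$. To our knowledge, (1) was not known without advice, even up to lower order terms.

We strengthen the theorem of DSA in two steps.

First, **no advice is needed.** For i.i.d. queries, the algorithm suggested by DSA achieves (1) on every instance. We also prove a high probability bound for it.

Second, **the queries need not be identically distributed.** It suffices that they are independent and arrive in random order. In particular, they may form a fixed set chosen by an adversary. In this model we obtain (1) for single-bid instances and for divisible queries. For arbitrary bids we obtain (1) with $\delta(k_i)$ multiplied by $1+6/k_i$.

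*Table I. Ratios proved here, rounded down.*

| $k$ | i.i.d. with any bids, or random order with single bids | random order with any bids |
|---|---|---|
| 2 | 0.729 | 0.500 |
| 3 | 0.775 | 0.591 |
| 10 | 0.874 | 0.799 |
| 20 | 0.911 | 0.884 |
| 100 | 0.960 | 0.957 |

There are three limitations. Like DSA, and unlike Kesselheim et al., we assume that the largest possible bid of each advertiser is known. Our optimality statements concern the distribution instance, which is the benchmark of DSA. We do not claim optimality against the hindsight optimum, or for fixed sets of queries. Finally, for arbitrary bids in random order we fall short of the exact bound (1), and for $k\le2$ we do not beat the greedy ratio of $1/2$.

### 1.1. Related Work

In adversarial order the optimal ratio is $1-1/e$ for small bids [Mehta et al. 2005] and strictly less for general bids [Panigrahi and Zhang 2026]. For random permutations, ratios tending to 1 go back to Devanur and Hayes [2009]. Later algorithms handle general packing problems [Kesselheim et al. 2014; Gupta and Molinaro 2014; Agrawal and Devanur 2015]. Alaei et al. [2012] obtain a loss of order $1/\sqrt k$ with known distributions. In the special case of unweighted or vertex-weighted matching, where $k=1$, random order permits ratios above $1-1/e$ against the hindsight optimum [Mahdian and Yan 2011; Huang et al. 2018].

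Several of our ingredients are borrowed.

- The potential function is that of DSA. The quantity $1-\delta(k)$ is a correlation gap [Yan 2011], and its analogue for general concave functions is studied offline by Barman et al. [2021].
- Splitting revenue between queries and advertisers follows Devanur et al. [2013]. Huang et al. [2018] let such a split depend on random time stamps.
- Deleting one query and appealing to monotonicity is a standard device in random order. The closest use is by Niazadeh and Kleinberg [2013], who follow Goel and Mehta [2008] and prove the ratio $1-1/e$ for fractional greedy algorithms.
- We round one bit at a time [Lovász et al. 1986], as Halpern et al. [2025] do online. The signs come from Aden-Ali's [2026] efficient form of the online balancing theorem of Kulkarni et al. [2024].

### 1.2. The Algorithm

The algorithm forecasts each advertiser's final payment by pretending that bids of maximum size will keep arriving, at the rate that spends one budget over the whole horizon. The *score* of an assignment is the increase in this forecast. The highest score wins.

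The forecast can be far too optimistic, so one might expect the algorithm to hold back budget for demand that never comes. The following accounting shows why the damage is small. Consider an advertiser with largest bid 1 and budget $k$. Let $\bar s$ be the time average of the score of a unit bid. Let $U$ be the advertiser's payment minus the scores of the queries it wins. On every input,

$$U\ge0\qquad\text{and}\qquad U+k\bar s\ge k(1-\delta(k)).$$

A convex combination of the two gives $U+c\bar s\ge c(1-\delta(k))$ for *every* $c\in[0,k]$. If the optimum spends $c$ on this advertiser, then the corresponding queries can secure an expected score of $c\,\mathbb E\bar s$. Hence $c$ appears only in the analysis.

In random order, the next query is correlated with the current loads. We show that this correlation is favorable when an additional query never lowers any load. That property holds for single bids and for divisible queries, but can fail for indivisible bids of different sizes. In the last case we solve a smoothed divisible problem and round it online. The rounding error of each advertiser is of the order of one bid, whatever the budget.

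## 2. PRELIMINARIES AND MAIN RESULTS

### 2.1. Adwords problem

There are $n$ advertisers and $m$ queries. Advertiser $i$ has budget $B_i$ and bids $b_{ij}\in[0,b_i]$ on query $j$, where $0<b_i\le B_i$. The algorithm knows $m$, the $B_i$ and the $b_i$, and may use exact real arithmetic. Put

$$k_i=B_i/b_i,\qquad k=\min_i k_i,\qquad a_{ij}=b_{ij}/b_i\in[0,1].$$

A dummy advertiser $0$ with $a_{0j}=0$ receives unsold queries.

An assignment of query $j$ is a point $x_j$ of the probability simplex $\Delta$ on $\{0,\dots,n\}$. It must be a vertex $e_i$ unless we say that queries are *divisible*. The *load* of advertiser $i$ is $y_i=\sum_j a_{ij}x_{ij}$, and its payment is $b_i\min(k_i,y_i)$. An instance is *single-bid* if all $a_{ij}\in\{0,1\}$.

In the *random order model*, the bid vectors of queries $1,\dots,m$ are independent with unknown distributions. They are presented in an independent, uniformly random order. Equal distributions give the *i.i.d. model*, and point masses give the *random permutation model*.

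### 2.2. Distribution instance

Call $(C_1,\dots,C_n)$ *feasible* if there are points $x_j^*\in\Delta$, each a function of the bid vector of query $j$ alone, with

$$C_i=\sum_j\mathbb E[b_{ij}x^*_{ij}]\le B_i\quad\text{for all } i.$$

We write $c_i=C_i/b_i$, so $c_i\le\min(k_i,m)$. In the i.i.d. model, averaging lets us use the same function for every $j$.

The value OPT of the distribution instance is the supremum of $\sum_iC_i$ over feasible vectors, and all ratios refer to it. It is at least the expected fractional optimum in hindsight: take $x_j^*$ to be the conditional expectation of the hindsight assignment given query $j$.

Write $X\preceq Y$ if $\mathbb E\psi(X)\le\mathbb E\psi(Y)$ for all convex $\psi$. We use the standard fact that a sum $X$ of independent $[0,1]$-valued variables satisfies $X\preceq\mathrm{Poi}(\mathbb EX)$.

**LEMMA 2.1.** *Let $k\ge1$ be real and $N\sim\mathrm{Poi}(k)$. Then*

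$$\delta(k)=\max_r\Pr[N=r]=\frac{\mathbb E(N-k)^+}{k},\qquad \frac1{e\sqrt k}\le\delta(k)\le\frac1{\sqrt{2\pi\lfloor k\rfloor}}.$$

*Moreover, $\delta$ is nonincreasing.*

PROOF. Let $p_r=\Pr[N=r]$. Since $rp_r=kp_{r-1}$, the mode is $\lfloor k\rfloor$, and $\sum_{r>k}(r-k)p_r$ telescopes to $kp_{\lfloor k\rfloor}$. At integers the two bounds are Stirling's inequalities. The function $\delta$ is continuous. Between consecutive integers it decreases and $\sqrt k\,\delta(k)$ is log-concave, so both bounds extend to real $k$. ∎

We also use the following consequence of concavity. If $f$ is concave, $X\ge0$ and $V(y)=\mathbb Ef(y+X)$, then for $a\in[0,1]$,

$$a\,\big(V(y+1)-V(y)\big)\ \le\ V(y+a)-V(y)\ \le\ f(y+a)-f(y). \tag{2}$$

### 2.3. Results

None of the algorithms below is given the vector $C$.

**THEOREM 2.2.** *In the i.i.d. model with arbitrary bids, there is a deterministic online algorithm whose expected revenue is at least $\sum_iC_i(1-\delta(k_i))$ for every feasible $C$. Moreover, for each such $C$ and each $\eta\in(0,1)$, with probability at least $1-\eta$ its revenue is at least*

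$$\sum_iC_i(1-\delta(k_i))-\sqrt{2\ln(1/\eta)\sum_ib_iC_i}.$$

**THEOREM 2.3.** *In the random order model, each of the following is achieved by a randomized online algorithm, for every feasible $C$.*

*(a) For single-bid instances, and for arbitrary bids with divisible queries: expected revenue at least $\sum_iC_i(1-\delta(k_i))$.*

*(b) For arbitrary bids: expected revenue at least $\sum_iC_i\big(1-(1+6/k_i)\,\delta(k_i)\big)$.*

*(c) For arbitrary bids: expected revenue at least $\sum_iC_i(1-1/\sqrt{2k_i})$.*

Part (c) is better than part (b) only for small budgets. The example in Section 3.3 gives the matching upper bound.

**COROLLARY 2.4.** *Fix $k\ge1$. Against the distribution instance, the best competitive ratio in the i.i.d. model is exactly $1-\delta(k)$. In the random order model it lies between $1-(1+6/k)\delta(k)$ and $1-\delta(k)$, and equals $1-\delta(k)$ for single-bid instances.*

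*Remark 2.5.* DSA also state their loss as $1/\sqrt{2\pi k_i}$. This bounds $\delta(k_i)$ for integer $k_i$, but can be slightly too small otherwise, for example at $k_i=3/2$. Theorem 2.2 proves their Conjecture 7.1 with the optimal constant. For integer $k$ it also proves their Conjecture 7.2, with no dependence on $\sum_iB_i/\mathrm{OPT}$.

*Organization.* Section 3 proves Theorem 2.2 and the upper bound. Section 4 proves Theorem 2.3(a), and Section 5 proves parts (b) and (c). Section 6 treats distributions chosen adaptively.

## 3. I.I.D. INSTANCES WITHOUT CONSUMPTION INFORMATION

### 3.1. The algorithm and its accounting

Index the queries by their arrival step. Let $f_i(y)=b_i\min(k_i,y)$ and $\kappa_i=\min(k_i,m)$, and define

$$V_i^t(y)=\mathbb E f_i\big(y+\mathrm{Bin}(m-t,\kappa_i/m)\big).$$

Let $y^t$ be the load vector after step $t$, with $y^0=0$.

> **ALGORITHM 1.** At step $t$, assign the query to an advertiser $i$ maximizing the score $V_i^t(y_i^{t-1}+a_{it})-V_i^t(y_i^{t-1})$.

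This is the algorithm of DSA for saturated instances, with the probability $k_i/m$ capped at 1.

Let $G_i$ be the total score of the queries assigned to $i$, and put

$$s_i^t=V_i^t(y_i^{t-1}+1)-V_i^t(y_i^{t-1})\in[0,b_i],\qquad \bar s_i=\frac1m\sum_{t=1}^m s_i^t .$$

**LEMMA 3.1.** *For every sequence of queries, every $i$ and every $c\in[0,\kappa_i]$,*

$$f_i(y_i^m)\ \ge\ c\,b_i(1-\delta(k_i))+G_i-c\,\bar s_i .$$

PROOF. Let $U_i=f_i(y_i^m)-G_i$. By the right inequality in (2), each score is at most the resulting increase in payment. Hence $U_i\ge0$.

Conditioning on one Bernoulli trial gives

$$V_i^{t-1}(y_i^{t-1})-V_i^t(y_i^{t-1})=\frac{\kappa_i}{m}s_i^t .$$

Since $V_i^m=f_i$, summing the changes of $V_i^t(y_i^t)$ over $t$ gives $U_i+\kappa_i\bar s_i=V_i^0(0)$. Therefore

$$U_i+c\bar s_i\ \ge\ \frac c{\kappa_i}(U_i+\kappa_i\bar s_i)=\frac c{\kappa_i}V_i^0(0).$$

It remains to check that $V_i^0(0)\ge\kappa_ib_i(1-\delta(k_i))$. If $k_i>m$, then $V_i^0(0)=\kappa_ib_i$. Otherwise the inequality follows from $\mathrm{Bin}(m,k_i/m)\preceq\mathrm{Poi}(k_i)$ and Lemma 2.1. ∎

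### 3.2. Proof of Theorem 2.2

Let $x^*$ realize $C$, using the same function at every step, and put

$$Z_t=\sum_{i\ge1}x^*_{it}a_{it}s_i^t\ \ge 0 .$$

By the left inequality in (2), the winning score at step $t$ is at least $Z_t$.

Let $\mathbb E_t$ denote expectation given the first $t-1$ queries. These queries determine every $s_i^t$, so $\mathbb E_tZ_t=\frac1m\sum_ic_is_i^t$. Summing Lemma 3.1 with $c=c_i$ gives, on every input,

$$\text{revenue}\ \ge\ \sum_iC_i(1-\delta(k_i))+M,\qquad M=\sum_t(Z_t-\mathbb E_tZ_t).$$

Since $\mathbb EM=0$, the first claim follows.

For the second claim we use the lower tail argument of Maurer [2003]. Let $v=\sum_ib_iC_i$. Jensen's inequality gives $Z_t^2\le\sum_ix^*_{it}a_{it}b_i^2$, so $\mathbb E_tZ_t^2\le v/m$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, every $\lambda\ge0$ satisfies

$$\mathbb E_t\,e^{-\lambda(Z_t-\mathbb E_tZ_t)}\le e^{\lambda^2v/(2m)}.$$

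Thus $\mathbb Ee^{-\lambda M}\le e^{\lambda^2v/2}$. Markov's inequality with the best $\lambda$ gives $\Pr[M<-\sqrt{2v\ln(1/\eta)}]\le\eta$. ∎

### 3.3. A tight example

The standard example suffices. Take one advertiser with budget $k$, and let each of $m\ge k$ queries carry bid 1 with probability $k/m$ and bid 0 otherwise. Then $\mathrm{OPT}=k$. No algorithm earns more than $\mathbb E\min(k,\mathrm{Bin}(m,k/m))$, which tends to $k(1-\delta(k))$ as $m\to\infty$. The instance is i.i.d. and single-bid, so it proves all the upper bounds in Corollary 2.4.

## 4. RANDOM ORDER: SINGLE-BID AND DIVISIBLE INSTANCES

Section 5 needs objectives other than the payment. So in this section, let each $f_i:[0,\infty)\to\mathbb R$ be any concave Lipschitz function with $f_i(0)=0$. It need not be increasing.

### 4.1. An algorithm in continuous time

For $t\in[0,1]$ define

$$V_i(t,y)=\mathbb Ef_i\big(y+\mathrm{Poi}(k_i(1-t))\big),\qquad s_i(t,y)=V_i(t,y+1)-V_i(t,y),$$

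and set $V_0=0$. By concavity, $s_i$ is nonincreasing in $y$. Differentiating the Poisson probabilities gives $\partial_tV_i=-k_is_i$.

> **ALGORITHM 2.** Draw $m$ independent uniform times in $[0,1]$, and give the $r$-th smallest to the $r$-th arrival. When a query with normalized bids $a$ arrives at time $t$ and the loads are $y$, choose $x$ maximizing the score
> $$\sum_i\big(V_i(t,y_i+a_ix_i)-V_i(t,y_i)\big).$$
> *Divisible version:* maximize over $\Delta$, and take the maximizer of least Euclidean norm.
>
> *Single-bid version:* maximize over the vertices of $\Delta$, and break ties by lowest index.

The choice of $x$ depends only on $(t,y,a)$. Because the order is uniformly random, the times $\tau_1,\dots,\tau_m$ received by queries $1,\dots,m$ are independent and uniform. They are also independent of the bids.

**LEMMA 4.1.** *Fix $t$ and $a$, and let $x,x'$ be the choices at load vectors $y\le y'$. In the single-bid version, assume that $a,y,y'$ are integral. Then the new loads $z_i=y_i+a_ix_i$ and $z_i'=y_i'+a_ix_i'$ satisfy $z\le z'$.*

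PROOF. Suppose $z_i>z_i'$. Then $x_i>x_i'$, so some $l\ne i$ has $x_l<x_l'$. For this $l$ we have $z_l'-z_l\ge a_l(x_l'-x_l)$. Consider the exchange

$$\hat x=x-\varepsilon(e_i-e_l),\qquad \hat x'=x'+\varepsilon(e_i-e_l).$$

In the divisible version, choose $0<\varepsilon<\min(x_i-x_i',\,x_l'-x_l)$ with $\varepsilon a_i\le z_i-z_i'$. In the single-bid version we have $x=e_i$, $x'=e_l$ and $z_i-z_i'\ge1$, and we choose $\varepsilon=1$.

In both cases the new assignments are allowed. The exchange replaces $(z_i,z_i')$ by two numbers with the same sum that lie between $z_i'$ and $z_i$. The same is true for $l$. By concavity, the sum of the two scores does not decrease. Since $x$ and $x'$ were maximizers, so are $\hat x$ and $\hat x'$.

In the divisible version, $\|\hat x\|^2+\|\hat x'\|^2<\|x\|^2+\|x'\|^2$, which contradicts the least norm rule. In the single-bid version, both $e_i$ and $e_l$ are maximizers in both problems, which contradicts the lowest index rule. ∎

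### 4.2. The guarantee

**LEMMA 4.2.** *For both versions of Algorithm 2 and every feasible $C$, the final loads satisfy*

$$\mathbb E\sum_if_i(y_i)\ \ge\ \sum_i\frac{c_i}{k_i}\,\mathbb Ef_i(\mathrm{Poi}(k_i)).$$

PROOF. Let $y(t)$ be the load vector at time $t$, and let $\bar s_i=\int_0^1s_i(t,y_i(t))\,dt$. Let $G_i$ be the sum, over all queries, of the $i$-th term of the score. Put $U_i=f_i(y_i(1))-G_i$.

By (2) and $f_i(0)=0$, we have $U_i\ge0$. The process $V_i(t,y_i(t))$ has jumps totaling $G_i$ and derivative $-k_is_i$ between jumps. Hence $U_i+k_i\bar s_i=V_i(0,0)$. As $0\le c_i\le k_i$,

$$U_i+c_i\bar s_i\ \ge\ \frac{c_i}{k_i}V_i(0,0). \tag{3}$$

It remains to show that $\mathbb E\sum_iG_i\ge\sum_ic_i\,\mathbb E\bar s_i$.

Fix a query $j$. Let $y^{-j}(t)$ be the load vector in the run where $j$ is deleted and all other queries keep their times. The two runs agree before $\tau_j$. Query $j$ can only add load, and Lemma 4.1 preserves the resulting order at every later arrival. So $y^{-j}(t)\le y(t)$ for all $t$.

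The score of $j$ is at least the score of every vertex of $\Delta$, including the dummy. By (2), it is therefore at least

$$\sum_{i\ge1}x^*_{ij}a_{ij}\,s_i\big(\tau_j,y_i^{-j}(\tau_j)\big).$$

The bid vector of $j$, the time $\tau_j$ and the path $y^{-j}$ are mutually independent. So the expected score of $j$ is at least

$$\sum_i\mathbb E[x^*_{ij}a_{ij}]\;\mathbb E\int_0^1s_i\big(t,y_i^{-j}(t)\big)\,dt\ \ge\ \sum_i\mathbb E[x^*_{ij}a_{ij}]\;\mathbb E\bar s_i ,$$

where we used that $s_i$ is nonincreasing in the load. Summing over $j$ gives the required bound, and (3) completes the proof. ∎

Taking $f_i(y)=b_i\min(k_i,y)$ and applying Lemma 2.1 proves Theorem 2.3(a).

## 5. RANDOM ORDER: ARBITRARY BID INSTANCES

We run the divisible version of Algorithm 2 and round each assignment as soon as it is produced. Algorithm 2 keeps its own fractional loads and never sees the rounded assignments. We may therefore condition on its entire run and treat the input to the rounding as fixed. We choose $f_i(y)$ to be a lower bound on the expected payment after a fractional load $y$ is rounded. Lemma 4.2 then bounds the true revenue.

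### 5.1. Independent rounding

Give query $j$ to advertiser $i$ with probability $x_{ij}$, independently across queries. A fractional load $y$ becomes a load $Y\preceq\mathrm{Poi}(y)$, so we may take

$$f_i(y)=b_i\,\mathbb E\min(k_i,\mathrm{Poi}(y)).$$

This function is concave, because its second derivative is an expected second difference of a concave function.

Let $N'$ be Poisson with a random mean distributed as $\mathrm{Poi}(k_i)$. It has mean $k_i$ and variance $2k_i$. Hence

$$\mathbb Ef_i(\mathrm{Poi}(k_i))=b_i\Big(k_i-\tfrac12\mathbb E|N'-k_i|\Big)\ \ge\ b_i\Big(k_i-\sqrt{k_i/2}\Big),$$

and Lemma 4.2 gives Theorem 2.3(c).

This rounding adds variance $k_i$. To keep the sharp constant, we reduce the added variance to about 6.

### 5.2. Balanced rounding

**THEOREM 5.1** ([Aden-Ali 2026, Theorem 1]). *There is a randomized online algorithm with the following property. Given any fixed sequence of vectors $v_1,\dots,v_T\in\mathbb R^d$ of Euclidean norm at most 1, it chooses signs $\varepsilon_t\in\{\pm1\}$ so that each prefix sum of $\sum_t\varepsilon_tv_t$ is a sum of three, possibly dependent, standard Gaussian vectors.*

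For convex $\psi$ we have $\psi(g_1+g_2+g_3)\le\frac13\sum_l\psi(3g_l)$. So each coordinate of the signed sum is $\preceq\mathcal N(0,9)$.

Fix an integer $L$ with $2^L\ge16m$. Keep $L$ independent copies of this signing algorithm, in dimension $n+1$, running throughout the input.

> **ALGORITHM 3.** To round $x\in\Delta$ for a query with normalized bids $a$:
>
> (1) Draw a fresh uniform $\xi\in[0,1)$. With $F_i=x_0+\dots+x_i$ and $F_{-1}=0$, replace each $x_i$ by $2^{-L}\big(\lfloor2^LF_i+\xi\rfloor-\lfloor2^LF_{i-1}+\xi\rfloor\big)$.
>
> (2) For $r=L,L-1,\dots,1$, pair up, in order of index, the coordinates that are odd multiples of $2^{-r}$. For each pair $(i,l)$, feed $(a_ie_i-a_le_l)/\sqrt2$ to copy $r$. If it returns $\varepsilon$, add $\varepsilon2^{-r}(e_i-e_l)$ to $x$.

Step (1) keeps $x$ in $\Delta$, preserves its expectation, and moves each coordinate by at most $2^{-L}$. At the start of round $r$, the coordinates are multiples of $2^{-r}$ that sum to 1, so the number of odd multiples is even. After the round they are nonnegative multiples of $2^{-(r-1)}$. The output is therefore a vertex.

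Fix an advertiser and drop its index, so that $k$ now stands for $k_i$. Let $Z\sim\mathcal N(0,\sigma^2)$ with $\sigma^2=6.01$, and define

$$g(y)=\mathbb E(y+Z-k)^+,\qquad \tilde g(y)=g(y)+(y-1)\,g(0),$$

$$h(y)=\begin{cases}y\,\tilde g(2)/2,&0\le y\le2,\\ \tilde g(y),&y\ge2.\end{cases}$$

The function $g$ is the natural bound on the overflow. But $g(0)>0$, so it would charge a loss even to advertisers who receive nothing. The function $h$ repairs this. It is obtained from the convex function $\tilde g$, which vanishes at 0, by replacing an arc with its chord. Thus $h$ is convex, nonnegative and Lipschitz. It is linear on $[0,2]$ with $h(0)=0$, and $h\ge g$ on $[1,\infty)$.

**LEMMA 5.2.** *If Algorithm 3 rounds a fixed sequence of $m$ assignments with total load $y$ to one with total load $Y$, then $\mathbb EY=y$ and $\mathbb E(Y-k)^+\le h(y)$.*

PROOF. Reveal the randomness one stage at a time: first step (1) for all queries, then copy $L$, then copy $L-1$, and so on. Let $M_0=y,M_1,\dots,M_{L+1}=Y$ be the advertiser's total load after each stage. All these loads are nonnegative.

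The increment $M_1-M_0$ is a sum of $m$ independent centered variables, each bounded by $2^{-L}$. In particular it is at most 1. A centered variable in $[-1,1]$ is $\preceq$ a uniform sign. A uniform sign is $\preceq\mathcal N(0,\pi/2)$, being the conditional expectation of that Gaussian given its sign. So

$$M_1-M_0\preceq\mathcal N\big(0,\tfrac\pi2m4^{-L}\big)\preceq\mathcal N(0,0.01).$$

Given the earlier stages, the whole input sequence of copy $r$ is fixed. Round $r$ changes the load by $\sqrt2\cdot2^{-r}$ times one coordinate of the signed sum. Conditionally, this change is therefore $\preceq\mathcal N(0,18\cdot4^{-r})$. The round also at most doubles the load, because every entry it increases by $2^{-r}$ was already at least $2^{-r}$.

It follows that $(M_u)$ is a martingale, so $\mathbb EY=y$. The Gaussian variances total at most $0.01+18\sum_{r\ge1}4^{-r}=\sigma^2$. Gaussian smoothing preserves convexity, so backward induction over the stages gives

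$$\mathbb E\big[(Y-k)^+\mid\text{stages up to }u\big]\le g(M_u)\quad\text{for every }u. \tag{4}$$

If $y\ge1$, apply (4) with $u=0$ and use $g(y)\le h(y)$.

If $y<1$, let $T$ be the first stage with $M_T\ge1$, or $L+1$ if there is none. The bounds on the increments give $M_T\le2$. If $M_T\ge1$, the conditional expected overflow is at most $g(M_T)\le h(M_T)$ by (4). Otherwise $Y<1\le k$ and there is no overflow. Since $h$ is linear on $[0,2]$, optional stopping gives

$$\mathbb E(Y-k)^+\le\mathbb Eh(M_T)=h(y).\qquad∎$$

**LEMMA 5.3.** *For $k\ge1$ and $N\sim\mathrm{Poi}(k)$, we have $\mathbb Eh(N)\le(k+6)\,\delta(k)$.*

PROOF. Let $\rho(d)=\mathbb E(Z-d)^+$. By the symmetry of $Z$, we have $g(y)=(y-k)^++\rho(|y-k|)$. The functions $h$ and $\tilde g$ agree at every nonnegative integer except 1. Hence

$$\mathbb Eh(N)=k\delta(k)+\mathbb E\rho(|N-k|)+(k-1)\rho(k)+\Pr[N=1]\big(h(1)-\tilde g(1)\big).$$

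We bound the last three terms using Lemma 2.1.

Every value of $N$ has probability at most $\delta(k)$. The sum of a nonnegative unimodal function over the integers is at most its integral plus its maximum. So

$$\mathbb E\rho(|N-k|)\le\Big(\frac{\sigma^2}2+\frac{\sigma}{\sqrt{2\pi}}\Big)\delta(k)\le3.99\,\delta(k).$$

Next, $(z-k)^+\le4(z^+)^3/(27k^2)$ for all $z$, and $\mathbb E(Z^+)^3=\sigma^3\sqrt{2/\pi}$. This gives $\rho(k)\le1.75/k^2$. Also $(k-1)k^{-3/2}\le0.385$, with the maximum at $k=3$. So

$$(k-1)\rho(k)\le\frac{1.75\cdot0.385}{\sqrt k}\le1.75\cdot0.385\cdot e\,\delta(k)\le1.84\,\delta(k).$$

Finally, $\Pr[N=1]\le\delta(k)$ and

$$h(1)-\tilde g(1)=\frac{g(0)-2g(1)+g(2)}2\le\frac12\max g''=\frac1{2\sigma\sqrt{2\pi}}\le0.09 .$$

The three constants sum to less than 6. ∎

PROOF OF THEOREM 2.3(b). Let $h_i$ be the function $h$ with parameter $k_i$, and let $f_i(y)=b_i(y-h_i(y))$. This function is concave and Lipschitz, and vanishes at 0. Run the divisible version of Algorithm 2 with these objectives, and round with Algorithm 3.

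Advertiser $i$ pays $b_i(Y_i-(Y_i-k_i)^+)$. By Lemma 5.2, its expected payment given the fractional run is at least $f_i(y_i)$. By Lemmas 4.2 and 5.3, the expected revenue is at least

$$\sum_i\frac{c_i}{k_i}\,b_i\big(k_i-(k_i+6)\delta(k_i)\big)=\sum_iC_i\Big(1-\Big(1+\frac6{k_i}\Big)\delta(k_i)\Big).\qquad∎$$

## 6. ADVERSARIAL STOCHASTIC INPUTS

DSA also let an adversary choose the distribution of each query after seeing the past. There is a fixed vector $C$ with $C_i\le B_i$. Every chosen distribution, if used for all $m$ steps, must admit consumption at least $C_i$ from each advertiser $i$.

Both conclusions of Theorem 2.2 hold in this model, with $C$ hidden from the algorithm. Indeed, Lemma 3.1 holds for every input sequence. In Section 3.2, take $x_t^*$ to be a solution for the current distribution, scaled down so that its consumption is exactly $C$. The formula for $\mathbb E_tZ_t$ and the bound on $\mathbb E_tZ_t^2$ are unchanged, and the proof uses nothing else about the distribution.

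## 7. CONCLUSION

For i.i.d. queries, knowing the optimal consumption, or even the whole distribution, does not improve the worst-case ratio against the distribution instance. Passing to independent queries in random order costs nothing for single-bid instances and at most $O(k^{-3/2})$ in general. In our analysis that remaining cost comes entirely from rounding, and we expect that it can be avoided.

**CONJECTURE 7.1.** *In the random order model with arbitrary bids, the ratio $1-\delta(k)$ is achievable without advice for every $k\ge2$.*

We also leave open whether the constant $1/\sqrt{2\pi}$ can be lowered when the benchmark is the hindsight optimum.
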